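# Size versus strength in MIP models for maximum quasi-cliques and dense subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Veremyev, Prokopyev, Butenko and Pasiliao proposed two mixed integer programming (MIP) models for the maximum γ-quasi-clique problem: F3, with O(|V|+|E|) inequalities, and F4, with O(|V|) inequalities but a weaker linear programming (LP) relaxation. We show that, in the worst case, no model combines the strength of the first with the size of the second. Fix a rational γ ∈ (0,1) and a small δ > 0. For large n and n ≤ m ≤ n², we construct a graph with n vertices and at most m edges on which every valid linear model that matches the LP bound of F3 for all positive vertex weights has $\Omega(\min\{m, nm^{1/4-\delta}\})$ inequalities. Thus F3 has optimal worst-case size, up to a constant factor, for $m\le n^{4/3-2\delta}$. The result persists under a relative error of $m^{-4}$. In contrast, $O(\varepsilon^{-2}n\log n)$ inequalities suffice for relative error ε. The proof also gives graphical zonotopes of n-vertex graphs with extension complexity $\Theta(n^{3/2-\delta})$.

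**Keywords** Quasi-clique · Dense subgraph · Linearization · Extended formulation · Rectangle covering · Graphical zonotope

## 1 Introduction

Consider a simple graph G = (V,E), and write e(S) for the number of edges with both ends in S ⊆ V. For γ ∈ (0,1], a nonempty set S is a *γ-quasi-clique* if $e(S)\ge\gamma\binom{|S|}{2}$. More generally, S is *f(·)-dense* if e(S) ≥ f(|S|). Given positive vertex weights w, we seek such a set of largest weight. Unit weights give the maximum γ-quasi-clique problem, which is NP-hard [15].

A linear MIP model has to express the quadratic term $\sum_{(i,j)\in E}x_ix_j$. Veremyev et al. [18] do this in two ways, and note that both accommodate positive weights. Their model **F3** uses one variable per edge. Their model **F4** uses one per vertex, in the manner of Glover [7]. They prove that the LP bound of **F3** is never worse than that of **F4**, and their experiments show that the smaller model is nevertheless sometimes faster. This raises the question of whether some other model is as small as **F4** and as strong as **F3**.

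Later work on quasi-cliques sought stronger bounds, for example by column generation [11] and by Lagrangian duality [13]. Two results from other areas suggest that the strength of **F3** might be available at a much smaller size:

(i) Adams et al. [1] show that, for a given objective, a linearization of Glover's type can be tuned to attain the bound of a much larger linearization.

(ii) The edge constraints of **F3** describe the function $\sum_{(i,j)\in E}\min\{x_i,x_j\}$, whose linear pieces are the vertices of the *graphical zonotope* of G. For the complete graph on n vertices this polytope is the permutahedron, which Goemans [8] describes with Θ(n log n) inequalities instead of Θ(n²).

The lower bound in [8] counts faces, and this method cannot exceed order n log n for any graphical zonotope. We know of no larger earlier bound for these polytopes. Gupte et al. [9] give formulations for certain bilinear functions from which no inequality can be deleted, but this does not exclude smaller formulations in other variables. The closest result in spirit is the recent near-cubic lower bound for the spanning tree polytope by Pelleriti and Pokutta [17].

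This paper makes the following contributions.

(i) For fixed γ and unit weights, the worst ratio between the LP bounds of **F4** and **F3** is $\Theta(|V|^{1/3})$. Adding $O(\varepsilon^{-2}|V|\log|V|)$ inequalities to **F4** brings its bound within a factor 1+ε of that of **F3** for all positive weights (Sect. 2).

(ii) The main result is that, for rational γ < 1, matching **F3** for all positive weights requires Ω(|E|) inequalities in the worst case when $|V|\le|E|\le|V|^{4/3-\delta}$. On dense graphs it can require $|V|^{3/2-\delta}$ inequalities. Here δ > 0 is any small constant, and arbitrary auxiliary variables are allowed (Sect. 3).

(iii) The worst-case bound Ω(|E|) holds up to $|E|=|V|^{3/2-\delta}$ for the function $f(k)=\gamma k^{3/2}$ used in [18], with γ rational. In the same range it holds for graphical zonotopes and for convex hulls of bilinear functions (Sect. 4).

## 2 MIP models

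The *size* of a model is its number of inequalities. We write Γ(i) for the neighborhood of a vertex i, and log for the binary logarithm. For $x\in[0,1]^V$, let
$$|x|=\sum_{i\in V}x_i,\qquad L(x)=\sum_{(i,j)\in E}\min\{x_i,x_j\}.$$
With $S_\tau=\{i:x_i>\tau\}$, we have
$$|x|=\int_0^1|S_\tau|\,d\tau,\qquad L(x)=\int_0^1e(S_\tau)\,d\tau.\tag{1}$$
Assume E ≠ ∅, and put $D=\max_{S\ne\emptyset}e(S)/|S|\ge1/2$. By (1), L(x) ≤ D|x|.

### 2.1 Known formulations from [18]

Both models maximize $w^\top x$ over $x\in\{0,1\}^V$. They share the constraints
$$|x|=\sum_{k=1}^{|V|}kz_k,\qquad\sum_{k=1}^{|V|}z_k=1,\qquad z\ge0.\tag{2}$$

**Model 1 (F3)** Constraints (2) and
$$\sum_{(i,j)\in E}y_{ij}\ge\gamma\sum_k\binom k2z_k,\qquad 0\le y_{ij}\le x_i,\quad y_{ij}\le x_j\quad\forall(i,j)\in E.$$

**Model 2 (F4)** Constraints (2) and
$$\sum_{i\in V}v_i\ge\gamma\sum_kk(k-1)z_k,\qquad0\le v_i\le|\Gamma(i)|x_i,\quad v_i\le\sum_{j\in\Gamma(i)}x_j\quad\forall i\in V.$$

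Replacing $\gamma\binom k2$ by f(k) in **F3** gives the model **GF3**(f) of [18].

In the LP relaxations, x ranges over $[0,1]^V$. Let φ be the piecewise linear function with $\varphi(k)=\binom k2$ at integers. It is convex, and φ(s) ≥ s(s−1)/2. A point x extends to a solution of the LP relaxation of **F3** exactly when
$$|x|\ge1\quad\text{and}\quad\Phi(x):=L(x)-\gamma\varphi(|x|)\ge0.\tag{3}$$
The function Φ is concave.

### 2.2 A formulation based on edge sampling

Uniform edge sampling is a known tool for the densest subgraph problem; see, e.g., [12]. We need the following form of it.

**Proposition 1** *For α ∈ (0,1] there are q ∈ (0,1] and E′ ⊆ E with $|E'|\le18\alpha^{-2}|V|\ln|V|$ such that, for all $x\in[0,1]^V$,*
$$\Big|\frac1q\sum_{(i,j)\in E'}\min\{x_i,x_j\}-L(x)\Big|\le\alpha D|x|.\tag{4}$$

*Proof* Let $q=\min\{1,9\ln|V|/(\alpha^2D)\}$. If q = 1, take E′ = E and use |E| ≤ D|V|.

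Otherwise, keep each edge independently with probability q. The number of kept edges inside S has mean at most qD|S|. By the Chernoff bound, it deviates from its mean by more than αqD|S| with probability at most $2\exp(-\alpha^2qD|S|/3)=2|V|^{-3|S|}$. The sum of these probabilities over nonempty S is at most 2/(|V|²−1) < 1.

Hence some E′ satisfies (4) at all binary points, and then everywhere by (1). Taking x = **1** gives |E′| ≤ 2qD|V|. □

Since D can be computed by linear programming [5], this is a randomized polynomial-time construction. Given ε ∈ (0,1], apply it with α = γε/32.

**Model 3 (F5)** The constraints of **F4** and
$$\frac1q\sum_{(i,j)\in E'}y_{ij}+\alpha D|x|\ge\gamma\sum_k\binom k2z_k,\qquad0\le y_{ij}\le x_i,\quad y_{ij}\le x_j\quad\forall(i,j)\in E'.$$

By (4), the new constraints exclude no γ-quasi-clique. Therefore **F5** is an exact MIP model of size $O(\gamma^{-2}\varepsilon^{-2}|V|\log|V|)$.

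### 2.3 LP relaxation bounds

Denote the LP bounds of the three models by $\omega^3_{LP}(w)$, $\omega^4_{LP}(w)$ and $\omega^5_{LP}(w)$.

**Theorem 1** *For every γ ∈ (0,1], the following statements hold:*

(i) $\omega^4_{LP}(\mathbf 1)\le\frac{16}{\gamma}(|V|/D)^{1/3}\,\omega^3_{LP}(\mathbf 1)$;

(ii) *for every even h ≥ 2, some forest on h+h²+h³ vertices has $\omega^4_{LP}(\mathbf 1)\ge h/2$ and $\omega^3_{LP}(\mathbf 1)\le1+2/\gamma$;*

(iii) $\omega^5_{LP}(w)\le(1+\varepsilon)\,\omega^3_{LP}(w)$ *for all w > 0.*

*Proof* Let S\* attain D, and put k\* = ⌈D⌉. Then |S\*| ≥ 2D+1 ≥ k\*. Let x\* equal k\*/|S\*| on S\* and 0 elsewhere. We have |x\*| = k\* and
$$\Phi(x^*)\ge k^*\Big(D-\frac{k^*-1}2\Big)\ge\frac{D^2}2.\tag{5}$$
In particular, $\omega^3_{LP}(\mathbf 1)\ge\lceil D\rceil$.

(i) Take an LP solution of **F4** and let s = |x|. We may assume s ≥ 2, so that $\sum_iv_i\ge\gamma s^2/2$. Let I be the set of vertices of degree at least γs/4. Then |I| ≤ 8D|V|/(γs), and $\sum_{i\notin I}v_i\le\gamma s^2/4$.

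Every S ⊆ V satisfies $\sum_{i\in I}|\Gamma(i)\cap S|\le2e(I\cup S)\le2D(|I|+|S|)$. Integrating over the sets $S_\tau$ gives
$$\frac{\gamma s^2}4\le\sum_{i\in I}v_i\le2D(|I|+s)\le\frac{16D^2|V|}{\gamma s}+2Ds.$$
Thus s ≤ 16D/γ or s³ ≤ 128D²|V|/γ². Either inequality implies (i).

(ii) Take h roots, give each root h children, and attach h leaves to each child. Put $x_i=1/4$ at the roots, put $x_i=1/(4h)$ and $v_i=1/4$ at the children, and let $z_{h/2}=1$. Set all other variables to zero. Then |x| = h/2 and $\sum_iv_i=h^2/4$, so this is an LP solution of **F4**. Since D < 1, condition (3) forces |x| ≤ 1+2/γ in **F3**.

(iii) Take an LP solution of **F5** and let s = |x|. By (4),
$$\gamma\varphi(s)\le L(x)+2\alpha Ds\le3Ds.$$
Hence s ≤ 1+6D/γ ≤ 8D/γ, and Φ(x) ≥ −2αDs ≥ −εD²/2. By (5) and concavity, x′ = (x+εx\*)/(1+ε) satisfies (3). Finally, $w^\top x\le(1+\varepsilon)w^\top x'$. □

## 3 Lower bounds on model size

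A *relaxation* of the problem on G is a polyhedron Q, in the variables x and any auxiliary variables, whose projection contains the incidence vector of every γ-quasi-clique. For a general function f, the projection must contain those of all f(·)-dense sets. The description of Q may depend on G in any way, and equations do not count toward its size. Put $\omega_Q(w)=\sup_Qw^\top x$.

**Theorem 2** *Fix a rational γ ∈ (0,1) and δ ∈ (0,1/4). There is c > 0 such that, for all sufficiently large n and all m with n ≤ m ≤ n², some graph with n vertices and at most m edges has the following property. Every relaxation Q satisfying*
$$\omega_Q(w)\le(1+m^{-4})\,\omega^3_{LP}(w)\qquad\text{for all }w>0\tag{6}$$
*has size at least $c\min\{m,\,nm^{1/4-\delta}\}$.*

For $m\le n^{4/3-2\delta}$ the bound is cm, which matches the size of **F3**. For m = n² it is $cn^{3/2-2\delta}$. In particular, the guarantee in Theorem 1(iii) cannot be achieved with size $|V|^{1+o(1)}\varepsilon^{-o(1)}$.

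*Remark 1* Condition (6) holds for any model that is at least as strong as **F3** in the usual sense of inclusion of projected LP relaxations. Some quantification over objectives is necessary. For a single w, one could simply add the inequality $w^\top x\le\omega^3_{LP}(w)$ to **F4**.

The proof uses the rectangle covering method of Yannakakis [19]; see also [6]. We bound the covering number of a matrix defined by vertex orders, and then realize that matrix as slacks of quasi-cliques in inequalities implied by **F3**.

### 3.1 Rectangle covers

Let H be a bipartite graph with parts A and B, with N vertices, M ≥ 1 edges, and maximum degree at most an integer Δ. For κ ≥ 1, call H *κ-sparse* if every set T of at most 1600Δ log²N vertices spans at most κ|T| edges.

For a linear order σ of V(H) and X ⊆ V(H), let $\mathrm{in}_\sigma(X)$ count the edges whose earlier end is outside X and whose later end is in X. Call X *σ-closed* if $\mathrm{in}_\sigma(X)=0$. Every prefix of σ is σ-closed. Throughout, prefixes include the empty set and the whole set.

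Define a matrix $\Sigma_t(H)$ as follows. Its rows are the pairs (j,X) with 1 ≤ j ≤ t and X ⊆ V(H). Its columns are the t-tuples $(\sigma_1,\dots,\sigma_t)$ of linear orders. The corresponding entry is $\mathrm{in}_{\sigma_j}(X)$. A *positive rectangle* is a submatrix with no zero entry.

**Theorem 3** *If H is κ-sparse and 1 ≤ t ≤ N², then at least tM/(63κ) positive rectangles are needed to cover the positive entries of $\Sigma_t(H)$.*

We shall generate Ω(M) random entries equal to 1 and show that a rectangle contains only O(κ) of them on average. Each entry corresponds to an edge. Lemma 1 shows that the edges whose entries lie in a given rectangle have O(1) endpoints in expectation. Lemma 2 shows that they almost never have too many endpoints for sparsity to apply.

Choose p uniformly from [1/3,2/3]. Independently, give each vertex i a uniform time $\tau_i\in[0,1]$, and let
$$X=\{i:\tau_i<p\}.$$
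Unless stated otherwise, sets of vertices are ordered by time. Fix a family 𝒜 of subsets of V(H). Let π(𝒜) be the probability that a uniformly random order of V(H) has a prefix in 𝒜.

If X ∉ 𝒜, put U⁻ = U⁺ = ∅. If X ∈ 𝒜, define these sets as follows:

- U⁻ consists of the vertices v ∈ X such that no prefix of X∖{v} belongs to 𝒜.
- U⁺ consists of the vertices u ∉ X such that X∪{u}∪Y ∉ 𝒜 for every prefix Y of V(H)∖(X∪{u}).

The first lemma is a variant of Lubell's chain argument [10].

**Lemma 1** *Both $\mathbb E|U^-|$ and $\mathbb E|U^+|$ are at most 3π(𝒜).*

*Proof* Let X₀ ∈ 𝒜 have size a. Then
$$\Pr[X=X_0]\le3\int_0^1p^a(1-p)^{N-a}dp=3\,\frac{a!\,(N-a)!}{(N+1)!}.\tag{7}$$
Given X = X₀, the orders on X₀ and on its complement are uniform.

Fix v ∈ X₀, and let β = Pr[v ∈ U⁻ | X = X₀]. In a uniform order of V(H), consider the event that the shortest prefix belonging to 𝒜 is X₀ and ends with v. Its probability is β(a−1)!(N−a)!/N!. By (7), this is at least one third of Pr[X = X₀, v ∈ U⁻]. These events are disjoint for different pairs (X₀,v), and their probabilities sum to at most π(𝒜).

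For U⁺, use the event that the longest prefix belonging to 𝒜 is X₀ and is followed by u. Its probability is Pr[u ∈ U⁺ | X = X₀]·a!(N−a−1)!/N!, and the same comparison applies. □

For A′ ⊆ V(H) and R ⊆ A′, define
$$T(X,R)=\{v\in A'\setminus R:\ \text{no member of }\mathcal A\text{ agrees with }X\triangle\{v\}\text{ outside }R\}.$$
This set can only grow when R shrinks. A *ρ-random* subset contains each element independently with probability ρ.

The next proof counts forced coordinates, in the spirit of the coding lemma of Paturi et al. [16]. It then splits a random set into independent parts, as in [3].

**Lemma 2** *Fix p ∈ [1/3,2/3], ρ ∈ (0,1) and A′. Let X be a p-random subset of V(H), and let F be an independent ρ-random subset of A′. Then*
$$\Pr\big[X\in\mathcal A,\ |T(X,F)|>200\rho^{-1}\log^2N\big]\le N^{-5}.$$

*Proof* Let ℓ = ⌈6 log N⌉ ≤ 7 log N. Define ρ₁ by $(1-\rho_1)^\ell=1-\rho$, so that ρ₁ ≥ ρ/ℓ. Generate F as the union of independent ρ₁-random subsets $F_1,\dots,F_\ell$ of A′.

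Let $g_R(X)$ be the probability that resampling the coordinates of X in R, with bias p, gives a member of 𝒜. For fixed R, conditioning on X∖R yields
$$\Pr[X\in\mathcal A,\ g_R(X)<N^{-7}]\le N^{-7}.$$
Call X ∈ 𝒜 *typical* if $\Pr_{F_1}[g_{F_1}(X)<N^{-7}]\le1/N$. By Markov's inequality, the probability that X belongs to 𝒜 and is not typical is at most $N^{-6}$.

Fix a typical X. Call v ∈ F₁ *frozen* if v ∈ T(X,F₁∖{v}). Every member of 𝒜 that agrees with X outside F₁ also agrees with X at all frozen vertices. If there are j frozen vertices, it follows that $g_{F_1}(X)\le(2/3)^j$. Their expected number is therefore at most
$$\frac{7\log N}{\log(3/2)}+N\cdot\frac1N\le13\log N.$$
The event v ∈ F₁ is independent of F₁∖{v}. Thus each v ∈ A′ is frozen with probability at least ρ₁ Pr[v ∈ T(X,F₁)], and
$$\mathbb E|T(X,F_1)|\le13\rho_1^{-1}\log N\le91\rho^{-1}\log^2N.$$
Consequently, each $|T(X,F_i)|$ exceeds $200\rho^{-1}\log^2N$ with probability at most 1/2, and these events are independent. Since $T(X,F)\subseteq T(X,F_i)$ for all i, the size of T(X,F) exceeds this threshold with probability at most $2^{-\ell}\le N^{-6}$. The total probability is at most $2N^{-6}\le N^{-5}$. □

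We return to the experiment with random p and τ. Set ρ = 1/(4Δ), and let
$$J=[\,p-\rho p,\ p+\rho(1-p)\,),\qquad W=\{i:\tau_i\in J\}.$$
The interval J has length ρ, and a fraction p of it lies below p. Hence, given p, the set W is ρ-random and independent of X.

Call an edge (v,u), with v ∈ A and u ∈ B, *usable* if v ∈ X, u ∉ X, and W is disjoint from Γ(v)∪Γ(u). Note that this union contains u and v. Given p, an edge is usable with probability at least
$$p(1-p)(1-\rho)^{2\Delta}\ge1/9.\tag{8}$$

For a usable edge, obtain the order $\sigma_{vu}$ from the time order by moving u and v to time p, with u immediately before v. Both X∖{v} and X∪{u} are prefixes of $\sigma_{vu}$, and
$$\mathrm{in}_{\sigma_{vu}}(X)=1.\tag{9}$$
Say that 𝒜 *catches* the usable edge (v,u) if X ∈ 𝒜 and no $\sigma_{vu}$-closed set belongs to 𝒜.

**Lemma 3** *If H is κ-sparse, the expected number of edges caught by 𝒜 is at most $6\kappa\pi(\mathcal A)+N^{-2}$.*

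*Proof* Let A′ be the set of vertices of A with no neighbor in W. Put F = W∩A′ and $T_A=T(X,F)$. Define $T_B$ in the same way with the two parts exchanged.

Suppose that (v,u) is caught. No prefix of $\sigma_{vu}$ belongs to 𝒜, so v ∈ U⁻ and u ∈ U⁺.

We claim that also $v\in T_A$. Usability gives v ∈ A′∖F. It thus suffices to show that every set Y agreeing with X∖{v} outside F is $\sigma_{vu}$-closed. An edge with no end in F does not contribute to $\mathrm{in}_{\sigma_{vu}}(Y)$, because X∖{v} is a prefix.

Now consider an edge (i,j) with i ∈ F. Then j ∉ W by the definition of A′. Usability gives i ≠ v and j ≠ u, so neither end has been moved. We have $\tau_i\in J$ and $\tau_j\notin J$. If $\tau_j$ lies below J, then j is the earlier end and j ∈ Y. If it lies above J, then j is the later end and j ∉ Y. In neither case does the edge contribute, which proves the claim. The same argument with the prefix X∪{u} gives $u\in T_B$.

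All caught edges are therefore spanned by
$$(U^-\cap T_A)\cup(U^+\cap T_B).$$
Given p and W∩B, the set A′ is fixed, and F is a ρ-random subset of it, independent of X. So Lemma 2 applies to $T_A$, and likewise to $T_B$. Except with probability $2N^{-5}$, either X ∉ 𝒜 or both sets have at most 800Δ log²N elements. In that case, sparsity bounds the number of caught edges by κ(|U⁻|+|U⁺|). By Lemma 1, the expectation is at most $6\kappa\pi(\mathcal A)+2MN^{-5}$, and M ≤ N²/4. □

*Proof of Theorem 3* Sample p and τ, together with independent uniform orders $\sigma_1,\dots,\sigma_t$. For each j and each usable edge (v,u), mark the entry in row (j,X) and in the column obtained by replacing $\sigma_j$ with $\sigma_{vu}$. By (8) and (9), the marked entries are positive, and the expected number of marks is at least tM/9.

Fix a positive rectangle. Let $\mathcal A_j$ consist of the sets Y for which (j,Y) is one of its rows, and write $\pi_j=\pi(\mathcal A_j)$. If the mark for j and (v,u) lies in the rectangle, then $\mathcal A_j$ catches (v,u). Moreover, for each i ≠ j, no prefix of $\sigma_i$ lies in $\mathcal A_i$. By independence and Lemma 3, the expected number of marks in the rectangle is at most
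$$\sum_{j=1}^t\big(6\kappa\pi_j+N^{-2}\big)\prod_{i\ne j}(1-\pi_i)\le6\kappa+tN^{-2}\le7\kappa.$$
Here we used that $\sum_j\pi_j\prod_{i\ne j}(1-\pi_i)$ is the probability that exactly one of t independent events occurs. A cover contains all marks, so it has at least tM/(63κ) rectangles. □

### 3.2 Locally sparse graphs

**Lemma 4** *Fix θ ∈ (0,1/2). Let N be even and sufficiently large, and let $1\le d\le N^{1/2-\theta}$. There is a κ-sparse bipartite graph on N vertices with*
$$Nd/8\le M\le Nd/2,\qquad\Delta=\lceil N^{1/2-\theta}\rceil,\qquad\kappa=\lceil2/\theta\rceil.$$

*Proof* Take two parts of size N/2, and include each edge between them independently with probability d/N. The expected number of edges is Nd/4, and each expected degree is at most Δ/2. By the Chernoff bound, the conditions on M and on the degrees hold with probability 1−o(1).

For 1 ≤ s ≤ 1600Δ log²N and large N, we have $sd/N\le N^{-\theta}$. The probability that some s vertices span at least κs edges is at most
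$$N^s\binom{s^2}{\kappa s}\Big(\frac dN\Big)^{\kappa s}\le N^s\Big(\frac{3sd}{\kappa N}\Big)^{\kappa s}\le N^{-s}.$$
The sum over s is o(1). □

### 3.3 From rectangle covers to MIP models

We give the reduction for a general nonnegative convex function f, since it is used again in Sect. 4. Let $\omega^f_{LP}(w)$ be the LP bound of **GF3**(f).

**Proposition 2** *Let H and t be as in Theorem 3, with 2Δ² ≤ N. Let k > 3N be an integer such that f(k) is an integer and*
$$M\le f(k)\le\binom{k-3N}2,\qquad\Delta<\lambda:=f(k+1)-f(k)\le k.\tag{10}$$
*Let $0\le\varepsilon\le1/(5k^2(tM)^3)$ and n ≥ tN+k+2N. Then there is a graph with n vertices and at most tM+f(k)+N edges on which every relaxation Q with $\omega_Q(w)\le(1+\varepsilon)\omega^f_{LP}(w)$ for all w > 0 has size at least tM/(63κ)−1.*

*Proof* Let G be the disjoint union of:

- t copies of H;
- an arbitrary graph with f(k)−M edges on a set K of k−3N vertices;
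- ⌊M/Δ²⌋ copies of the complete bipartite graph $K_{\Delta,\Delta}$, and Δ² single edges;
- enough isolated vertices to reach n vertices.

Since M ≤ NΔ/2, the third item uses at most 2N vertices. Hence there are at least 3N isolated vertices. The number of edges is at most tM+f(k)+Δ².

*Rows.* Given (j,X), write $M-e_H(X)=a\Delta^2+b$ with integers a ≥ 0 and 0 ≤ b < Δ². Form a set S(j,X) from X in the jth copy of H, the set K, a of the complete bipartite components, and b of the single edges. This gives between k−3N and k vertices. Add isolated vertices to reach exactly k. The resulting set spans exactly f(k) edges, so it is f(·)-dense.

*Columns.* Given $(\sigma_1,\dots,\sigma_t)$, orient the edges in the jth copy of H from the earlier to the later end in $\sigma_j$. Orient the remaining edges arbitrarily, and let $d^-(i)$ be the in-degree of i. Bound each edge variable by the variable of its head. By convexity of f, every LP solution of **GF3**(f) then satisfies
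$$\sum_id^-(i)x_i\ge\sum_{(i,j)\in E}y_{ij}\ge\sum_lf(l)z_l\ge f(k)+\lambda(|x|-k).$$
Adding the inequalities $kx_i\le k$ for i ∈ K gives $w^\top x\le\beta$, where
$$w_i=\lambda-d^-(i)+k\,\mathbb 1_{i\in K},\qquad\beta=\lambda k-f(k)+k|K|\le2k^2.$$
In-degrees are at most Δ outside K and less than k in K. Thus w > 0.

For S = S(j,X), the slack of this inequality is
$$\beta-\sum_{i\in S}w_i=\sum_{i\in S}d^-(i)-e(S)=\mathrm{in}_{\sigma_j}(X).\tag{11}$$
The last equality holds because, outside the jth copy of H, the set S is a union of components.

*Factorization.* We use the standard duality argument; see [4,19]. Let Q have r inequalities. For each column, the affine function $(1+\varepsilon)\beta-w^\top x$ is nonnegative on Q. By LP duality, it agrees on Q with a nonnegative combination of the r slack functions of Q and the constant 1.

For each row, evaluate this identity at a fixed point of Q that projects to the incidence vector of S(j,X). By (11), we obtain nonnegative vectors $a_l,b_l$ with
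$$\Sigma_t(H)+\varepsilon\beta\,\mathbf 1\mathbf 1^\top=\sum_{l=0}^ra_lb_l^\top,\qquad0\le\varepsilon\beta<\frac1{2(tM)^3}.\tag{12}$$

We may assume r+1 ≤ tM. Discard zero terms, and rescale so that the largest entry of each $a_l$ is 1. The entries of (12) are at most 2M, and hence so are those of each $b_l$. Let $R_l$ be the submatrix formed by the rows where $a_l\ge1/(2M(r+1))$ and the columns where $b_l\ge1/(r+1)$.

At a positive entry of $\Sigma_t(H)$, some term of (12) is at least 1/(r+1), so the entry lies in the corresponding $R_l$. Conversely, throughout $R_l$ the lth term is at least $1/(2M(r+1)^2)>\varepsilon\beta$. Therefore $R_l$ contains no zero of $\Sigma_t(H)$. Theorem 3 now gives r+1 ≥ tM/(63κ). □

*Proof of Theorem 2* Let $f(k)=\gamma\binom k2$. Choose a multiple c₀ ≥ 4 of twice the denominator of γ such that (c₀−4)² ≥ γc₀². Let N be the largest even integer not exceeding $\sqrt m/(4c_0)$, and put
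$$k=c_0N,\qquad t=\Big\lfloor\frac n{2N}\Big\rfloor,\qquad d=\min\Big\{\frac mn,\ N^{1/2-2\delta}\Big\}.$$
Take H from Lemma 4 with θ = 2δ. We check the hypotheses of Proposition 2 for large n.

We have 2Δ² ≤ N and 1 ≤ t ≤ m/(2N) ≤ N². The number f(k) is an integer, and
$$M\le N^{3/2}\le f(k)\le\frac{(c_0-4)^2N^2}2\le\binom{k-3N}2.$$
Also λ = γk, so (10) holds. From $k\le\sqrt m/4\le n/4$ we get tN+k+2N ≤ n. Finally, tM ≤ nd/4 ≤ m/4. Hence tM+f(k)+N ≤ m and 5k²(tM)³ ≤ m⁴.

Proposition 2 therefore applies with $\varepsilon=m^{-4}$. Since t ≥ n/(4N) and $N=\Theta(\sqrt m)$,
$$tM\ge\frac{nd}{32}=\Omega\big(\min\{m,\,nm^{1/4-\delta}\}\big).$$
As κ depends only on δ, the theorem follows. □

## 4 Extensions to f(·)-dense subgraphs and bilinear functions

The exponent 4/3 arises because a γ-quasi-clique has only $O(\sqrt{|E|})$ vertices, which limits the size of H. A more slowly growing f permits a larger H. We illustrate this with one of the functions tested in [18].

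**Theorem 4** *Fix a rational γ > 0 and δ ∈ (0,1/2), and let $f(k)=\gamma k^{3/2}$. For all sufficiently large n and $n\le m\le n^{3/2-\delta}$, there is a graph with n vertices and at most m edges on which every relaxation Q with $\omega_Q(w)\le(1+m^{-5})\omega^f_{LP}(w)$ for all w > 0 has size Ω(m).*

*Proof* Choose c₀ ≥ 14 with $\gamma(5/c_0)^{3/2}\le1/2$. Let N be the largest even integer not exceeding $m^{2/3}/c_0$. Let k be the least integer k ≥ 4N that is the square of a multiple of the denominator of γ. Then f(k) is an integer, and k ≤ 5N for large n.

Put t = ⌊n/(2N)⌋ and d = m/n. Since $n\ge m^{2/3+4\delta/9}$, we have $d=O(N^{1/2-2\delta/3})$. We may thus take H from Lemma 4 with θ = δ/2.

For large n, we have 2Δ² ≤ N and 1 ≤ t ≤ N². Condition (10) holds because $f(k)=\Theta(N^{3/2})$ and $\lambda=\Theta(\sqrt N)$. Moreover, tN+k+2N ≤ n/2+7N ≤ n. From tM ≤ m/4 and f(k) ≤ m/2 we get tM+f(k)+N ≤ m, and also 5k²(tM)³ ≤ m⁵. Proposition 2 applies, and tM ≥ m/32. □

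Theorem 3 also has a consequence that involves no density constraint. Define
$$P(H)=\mathrm{conv}\Big\{\Big(x,\sum_{(i,j)\in E(H)}x_ix_j\Big):x\in\{0,1\}^{V(H)}\Big\}.$$
Let Z(H) be the graphical zonotope of H, that is, the convex hull of the in-degree vectors of its orientations. The *extension complexity* of a polytope is the least size of a polyhedron that projects onto it.

**Corollary 1** *If H is bipartite and κ-sparse, then P(H) and Z(H) have extension complexity at least M/(63κ)−1. For the graphs of Lemma 4, both have extension complexity Θ(M). This is $\Theta(N^{3/2-\theta})$ when $d=N^{1/2-\theta}$.*

*Proof* Let $d^-_\sigma$ be the in-degree vector defined by the order σ. Then
$$\mathrm{in}_\sigma(X)=\sum_{i\in X}d^-_\sigma(i)-e_H(X).$$
This is the slack of the point $(\mathbb 1_X,e_H(X))\in P(H)$ in the valid inequality $y\le\sum_id^-_\sigma(i)x_i$. It is also the slack of the point $d^-_\sigma\in Z(H)$ in the valid inequality $\sum_{i\in X}z_i\ge e_H(X)$.

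As in Proposition 2, an extended formulation of size r for either polytope expresses $\Sigma_1(H)$ as a sum of r+1 nonnegative matrices of rank at most one. Their supports are positive rectangles, so Theorem 3 gives the lower bound.

For the upper bounds, Z(H) is an affine image of the cube $[0,1]^M$. Since H is bipartite, the McCormick inequalities give a formulation of P(H) of size O(M+N) [2]. □

## 5 Concluding remarks

For rational γ < 1 and graphs with at most $|V|^{4/3-\delta}$ edges, no reformulation that keeps the weighted LP bounds of **F3** can reduce its worst-case size by more than a constant factor. If a fixed relative loss in the bound is acceptable, **F5** achieves nearly linear size in |V| on every graph. These are worst-case statements about relaxations, and we have not tested how **F5** affects solver running times.

Three questions remain open. For dense graphs, the size needed to match **F3** lies between $|V|^{3/2-o(1)}$ and O(|V|²). The dependence of the size on 1/ε must be polynomial, but the correct exponent is unknown. Finally, our reduction needs quasi-cliques that meet the density constraint with equality, so it does not cover irrational γ.
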